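\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\lX}{\mathsf X}
\newcommand{\lY}{\mathsf Y}
\newcommand{\lZ}{\mathsf Z}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{openquestion}[theorem]{Open question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title[Extremality of self-affine functions]{Extremality of self-affine functions\\ for the Gomory--Johnson infinite group problem:\\ a threshold for decidability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
K\"oppe and Zhou asked whether extremality can be tested by computer for fractal limits of piecewise linear functions. We answer this for self-affine functions, the limits generated by a finite replacement rule with integer scaling factors and rational data. Minimality is always decidable. Extremality is decidable if the segments of intermediate slope multiply at a rate strictly below the vertical scaling factor. When the two are equal, it is undecidable, even for ``1-slope functions'' with the scaling of Cantor's function. We also prove a 1-slope theorem for primitive rules and construct explicit continuous, nowhere differentiable extreme functions.
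\end{abstract}

\maketitle

\section{Introduction}

Gomory and Johnson \cite{GJ} showed in 1972 that cutting planes for general integer programs can be read off from functions of one real variable. We work with their single-row model. For a fixed $f\in(0,1)$, its solutions are the finitely supported functions $y\colon\R\to\Z_+$ with
\[
\sum_{x\in\R}x\,y(x)\equiv f\pmod 1 .
\]
A function $\pi\colon\R\to\R_+$ is \emph{valid} if $\sum_x\pi(x)y(x)\ge1$ for every solution. A valid function is \emph{minimal} if no other valid function lies below it, and \emph{extreme} if it is not the average of two different valid functions. Write
\[
\Delta\pi(x,y)=\pi(x)+\pi(y)-\pi(x+y),\qquad E(\pi)=\{(x,y):\Delta\pi(x,y)=0\}.
\]
By \cite{GJ}, a function $\pi\ge0$ is minimal if and only if it vanishes at $0$, has period~$1$, is subadditive ($\Delta\pi\ge0$), and is symmetric ($\pi(x)+\pi(f-x)=1$). A bounded subadditive function is automatically nonnegative.

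For piecewise linear functions with rational data, Basu, Hildebrand and K\"oppe \cite{BHK} turned extremality proofs into an algorithm, and Hildebrand, K\"oppe and Zhou \cite{HKZ} described the whole space of perturbations. Di~Summa \cite{DS} proved that continuous, piecewise $C^2$ extreme functions are piecewise linear. There are, however, other continuous extreme functions. The first was a fractal found by Basu, Conforti, Cornu\'ejols and Zambelli \cite{BCCZ}; a function with infinitely many slopes appears in \cite{BCDP}. K\"oppe and Zhou \cite[section~5]{KZ} obtained a singular ``1-slope function'' as a boundary case of the first construction. In their compendium, the family \texttt{bccz\_counterexample} is the one to which the automated tests do not apply. They asked for computational methods to discover, construct and test limit functions of this kind.

\medbreak

We answer the question of testing for \emph{self-affine} functions (section~\ref{s:def}). Such a function is the limit of piecewise linear functions $\pi_n$. A finite rule produces $\pi_{n+1}$ by cutting every segment of $\pi_n$ into $b$ pieces, while the vertical scale shrinks by an integer factor~$r$. Minimality of the limit can always be decided (section~\ref{s:min}).

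For extremality, consider the segments of $\pi_n$ whose slope is neither the largest nor the smallest. Let $\rho$ be the rate at which these segments reproduce themselves under the rule; it is computable. Our main result has two parts.
\begin{enumerate}[\rm(i)]
\item If $\rho<r$, the perturbations of a minimal self-affine function form a finite-dimensional space, and a basis can be computed. So extremality is decidable (Theorem~\ref{t:test}).
\item If $\rho=r$, extremality is undecidable. This holds already for 1-slope functions with $b=3$ and $r=2$, and for Lipschitz functions with three slopes (Theorem~\ref{t:undec}).
\end{enumerate}
The interval lemma, on which the piecewise linear theory rests, is not available for (i): the function need not be affine on any interval. We replace it by a comparison between the regularity of perturbations and the number of segments on which they are not yet controlled.

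The method also produces extreme functions. In section~\ref{s:one} we prove a counterpart of Gomory and Johnson's 2-slope theorem: a minimal self-affine 1-slope function is extreme if its rule is primitive on the rising pieces. In section~\ref{s:zero} we remove the last slope and construct continuous extreme functions that are nowhere differentiable. We know of no earlier explicit example of this kind.

Our algorithms require integer scaling factors and rational data. They do not cover the function of \cite{BCDP}, or the functions of \cite[section~5]{KZ} with a non-integer ratio. We have not implemented them, and no proof below depends on a computer calculation.

\section{Self-affine functions}\label{s:def}

The connection between self-affine functions and finite automata goes back to Kamae \cite{Kamae}; see \cite{CSV,BG} for functions whose graphs are recognized by automata. We use the following version.

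\begin{definition}
A \emph{presentation} consists of integers $b\ge r\ge2$, a finite alphabet $A$, a rule $\sigma\colon A\to A^b$, a word $w\in A^q$, and \emph{heights} $h\in\Q^A$ such that
\[
Mh=rh ,
\]
where $M_{a,a'}$ is the number of occurrences of $a'$ in $\sigma(a)$. We assume $f\in\frac1q\Z$.
\end{definition}

Let $\delta_n=1/(qb^n)$ and $\alpha=\log_b r$. The \emph{cells of level $n$} are the intervals $[k\delta_n,(k+1)\delta_n]$, $k\in\Z$. We label those in $[0,1]$ by the letters of $\sigma^n(w)$ and extend the labels periodically. The \emph{increment} of a function $\Phi$ over $[x,y]$ is $\Phi(y)-\Phi(x)$. We call $\Phi$ \emph{$\alpha$-H\"older} if $|\Phi(x)-\Phi(y)|=O(|x-y|^\alpha)$ uniformly for $|x-y|\le1$.

\begin{lemma}\label{l:interp}
Let $v_n\in\R^A$ satisfy $v_n=Mv_{n+1}$ and $\|v_n\|_\infty\le Cr^{-n}$ for all $n\ge0$. There is a unique continuous $\Phi$ with $\Phi(0)=0$ whose increment over every cell of level $n$ with letter $a$ is $v_n(a)$. On such a cell, $\Phi$ differs from its value at the left endpoint by at most $bCr^{-n}$. In particular, $\Phi$ is $\alpha$-H\"older.
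\end{lemma}

\begin{proof}
The recursion defines $\Phi$ consistently on the endpoints of all cells. Any such point inside a cell of level $n$ is reached from the left endpoint by crossing at most $b$ cells of each higher level. This gives the bound $bC\sum_{j>n}r^{-j}\le bCr^{-n}$. Points at distance at most $\delta_n$ lie in equal or adjacent cells of level $n$. The H\"older estimate follows, and $\Phi$ extends continuously to $\R$.
\end{proof}

Let $F$ be the function obtained from $v_n=r^{-n}h$. The \emph{self-affine function} of the presentation is the periodic function
\[
\pi(x)=F(x)-F(1)\,x .
\]
It is the uniform limit of its linear interpolants $\pi_n$ on $\delta_n\Z$. We will often use the following immediate fact:
\begin{equation}\label{e:span}
\text{if $\pi(f)=1$, then $0$ is the only function $cx+c'F$ vanishing at $f$ and $1$.}
\end{equation}

If $h\ge0$ and $r<b$, only $O(r^n)$ cells of level $n$ in $[0,1]$ have positive height, and $F$ is constant on the others. Then $\pi$ has the slope $-F(1)$ on an open set of full measure. Following \cite{KZ}, we call it a \emph{1-slope function}.

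\begin{example}\label{x:cantor}
The rule $\sigma(a)=a^b$ with $r=b$ gives the continuous piecewise linear periodic functions with rational data that vanish at $0$.

The 1-slope function of \cite[section~5]{KZ}, with common ratio $1/b$ for an integer $b\ge3$ and with $f=1/q$, has
\[
\sigma(1)=1\,0^{b-2}\,1,\qquad \sigma(0)=0^b,\qquad w=1\,0^{q-1},\qquad r=2,\qquad h(0)=0 .
\]
For $f=k/q$, replace the letter $1$ by $k$ letters that stand for its $k$ equal parts. Their heights are rational, since the staircase takes rational values at rational points.
\end{example}

\begin{definition}
A cell of level $n$ is \emph{intermediate} if the slope of $\pi_n$ on it is neither the largest nor the smallest slope of $\pi_n$. For a cell $I$ of level~$n$, let $\nu_j(I)$ be the number of chains $I\supset I_1\supset\dots\supset I_j$ in which each $I_i$ is an intermediate cell of level $n+i$. Put
\[
\rho=\sup_I\ \limsup_{j\to\infty}\nu_j(I)^{1/j}.
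\]
\end{definition}

Let $A_n$ be the set of letters that occur at level $n$. It determines $A_{n+1}$, and the pair $(a,A_n)$ determines whether a cell of level $n$ with letter $a$ is intermediate. So $\nu_j(I)$ counts walks in a finite multigraph on these pairs. Hence $\rho$ is the spectral radius of a computable nonnegative integer matrix, and the condition $\rho<r$ can be checked.

\section{A minimality test and the space of perturbations}\label{s:min}

The test below uses a familiar device from automata theory: with an integer scaling factor, a rescaled remainder is an integer, and it can be discarded once it is large (compare \cite{BH,CSV}). We need the resulting graph explicitly, together with a lower bound for $\Delta\pi$. Distances in $\R^2$ refer to the maximum norm.

\begin{theorem}\label{t:min}
There is an algorithm that decides, given a presentation and~$f$, whether $\pi$ is minimal. If $\pi$ is subadditive, there is a constant $\gamma>0$ such that
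\begin{equation}\label{e:error}
\Delta\pi(x,y)\ge\gamma\,\dist\bigl((x,y),E(\pi)\bigr)^{\alpha}\qquad\text{for all }x,y.
\end{equation}
\end{theorem}

\begin{proof}
Symmetry holds if and only if $\pi(f)=1$ and the cells $I$ and $f-I$ always have letters of equal height. If these letters are $(a,a')$, then the pairs at the next level consist of the $i$-th letter of $\sigma(a)$ and the $i$-th letter from the end of $\sigma(a')$. So the finite set of pairs that occur can be generated and checked.

For subadditivity, scale $h$ by a positive factor to make it integral, and put $H=b\|h\|_\infty$. A \emph{square} of level $n$ is a product of two cells of level $n$. Let $(x,y)$ be its lower left corner. The \emph{state} of the square consists of the letters $a_1,a_2,a_3,a_4$ of the cells starting at $x$, $y$, $x+y$, $x+y+\delta_n$, and the integer $c=r^n\Delta\pi(x,y)$. By Lemma~\ref{l:interp},
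\begin{equation}\label{e:osc}
|r^n\Delta\pi-c|\le4H\qquad\text{on the square.}
\end{equation}

The state of the subsquare with corner $(x+i\delta_{n+1},y+j\delta_{n+1})$, where $0\le i,j<b$, depends only on this state and on $(i,j)$. Indeed, its letters are read from $\sigma(a_1)$, $\sigma(a_2)$ and $\sigma(a_3a_4)$, and its integer is $rc+\ell_e(h)$. Here $e$ denotes the edge between the two states that is labeled $(i,j)$. The linear form $\ell_e(v)$ is the sum of $v$ over the first $i$ letters of $\sigma(a_1)$ and the first $j$ letters of $\sigma(a_2)$, minus its sum over the first $i+j$ letters of $\sigma(a_3a_4)$.

Call a state \emph{critical} if $0\le c\le4H$. There are at most $L=|A|^4(4H+1)$ critical states. Start from the squares of level $0$ in $[0,1]^2$ and generate the successors of all critical states found. This terminates. If a state with $c<0$ appears, $\pi$ is not subadditive.

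Suppose that none appears. Take a point of $[0,1]^2$ and nested squares of all levels that contain it. If all their states are critical, then $\Delta\pi=0$ at the point by \eqref{e:osc}. Otherwise let $n$ be the first level with a noncritical state. Then $c\ge4H+1$, so $\Delta\pi\ge r^{-n}$ at the point. Thus $\pi$ is subadditive.

In the second case, if $n>L$, a state repeats among the levels $n-L-1,\dots,n-1$. So an infinite walk through critical states starts at the square of level $n-L-1$, and this square meets $E(\pi)$. The distance from the point to $E(\pi)$ is therefore at most $b^{L+1-n}$. The same bound holds for $n\le L$, because $(0,0)\in E(\pi)$. This proves \eqref{e:error}.
\end{proof}

For subadditive $\pi$, let $\Gamma$ be the graph of the critical states found, with those deleted from which no infinite walk starts. The proof shows that \emph{the points of $E(\pi)\cap[0,1]^2$ are exactly the limits of the nested squares that start at level~$0$ and follow an infinite walk in $\Gamma$.}

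Let $\pi$ be minimal. As in \cite{HKZ,KZ2}, an \emph{effective perturbation} is a function $\bar\pi$ such that $\pi\pm\epsilon\bar\pi$ are minimal for some $\epsilon>0$. Valid functions whose average is minimal are themselves minimal \cite[Lemma~2.11]{survey}. So $\pi$ is extreme if and only if its only effective perturbation is $0$. The next statement is the analogue for self-affine functions of a theorem of K\"oppe and Zhou on Lipschitz perturbations of piecewise linear functions \cite[Theorem~3.1]{KZ2}.

\begin{proposition}\label{p:eff}
Let $\pi$ be self-affine and minimal. A function $\bar\pi$ of period~$1$ is an effective perturbation if and only if it is $\alpha$-H\"older, $\bar\pi(f)=0$, and $E(\pi)\subseteq E(\bar\pi)$.
\end{proposition}

\begin{proof}
Let $\pi^\pm=\pi\pm\epsilon\bar\pi$ be minimal. Clearly $\bar\pi(f)=0$, and $\Delta\pi^\pm\ge0$ gives $E(\pi)\subseteq E(\bar\pi)$. Since $0\le\pi^+\le2\pi$, subadditivity yields
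\[
|\pi^+(x+t)-\pi^+(x)|\le\max\{\pi^+(t),\pi^+(-t)\}=O(|t|^\alpha).
\]
So $\bar\pi$ is $\alpha$-H\"older.

Conversely, the three conditions give $|\Delta\bar\pi|\le C\dist(\cdot,E(\pi))^\alpha$ for some $C$. By \eqref{e:error}, the functions $\pi\pm\epsilon\bar\pi$ are subadditive for small $\epsilon$. They vanish at $0$ and are symmetric, because $E(\pi)$ contains $(0,0)$ and the line $x+y=f$. They are bounded, hence nonnegative.
\end{proof}

\begin{remark}
The subadditivity test also reaches the Lipschitz function $\psi$ of \cite{BCCZ} when its gaps are $\epsilon_i=\epsilon_1b^{1-i}$, with $f,\epsilon_1$ rational and $b\ge3$ an integer. Put $\theta=\sum_i2^{i-1}\epsilon_i<f$. The nondecreasing function $(1-f)\psi(x)+x$ rises by $2^{-i}$ on each of $2^i$ intervals of length $(f-\theta)2^{-i}+\theta b^{-i}$. The linear map $(x,y)\mapsto(x-(f-\theta)y,y)$ therefore carries its epigraph to that of a rescaled staircase $F$ from Example~\ref{x:cantor}. A function is subadditive exactly when its epigraph is closed under addition, so it suffices to test that staircase.
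\end{remark}

\section{An extremality test below the threshold}\label{s:test}

Let $\pi$ be minimal and $\bar\pi$ an effective perturbation. By subadditivity, the increment of $\pi$ over a cell $[x,x+\delta_n]$ lies between $-\pi(-\delta_n)$ and $\pi(\delta_n)$. The two cells at the origin attain these bounds. If the upper bound is attained, then $(x,\delta_n)\in E(\pi)$; if the lower bound is attained, then $(x+\delta_n,-\delta_n)\in E(\pi)$. Hence, at level $n$,
\begin{equation}\label{e:anchor}
\text{the increment of $\bar\pi$ is }
\begin{cases}
\bar\pi(\delta_n)&\text{on every cell of largest slope,}\\
-\bar\pi(-\delta_n)&\text{on every cell of smallest slope.}
\end{cases}
\end{equation}
This is the observation behind the 2-slope theorem \cite{GJ}. When $\rho<r$, it also controls the other cells.

\begin{lemma}\label{l:uniform}
Let $\pi$ be self-affine and minimal, with $\rho<r$. The increment of an effective perturbation over a cell depends only on the level and the letter of the cell.
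\end{lemma}

\begin{proof}
For cells $I,I'$ of the same level $n$ and the same letter, let $D(I,I')$ be the difference of the two increments. By \eqref{e:anchor}, it is zero unless the cells are intermediate. Corresponding subcells of $I$ and $I'$ again have equal letters, and $D(I,I')$ is the sum of $D$ over these $b$ pairs. Expand $j$ times, dropping the pairs that are not intermediate. There remain $\nu_j(I)$ terms, each of size $O(r^{-n-j})$ by Proposition~\ref{p:eff}. Since $\rho<r$, their sum tends to $0$.
\end{proof}

\begin{theorem}\label{t:test}
Let $\pi$ be a minimal function given by a presentation with $\rho<r$. Its effective perturbations form a space of dimension at most $|A|-2$, and there is an algorithm that computes a basis. In particular, extremality is decidable for such presentations.
\end{theorem}

The basis consists of functions $\Phi_v$, defined below, each specified by a vector $v$ of real algebraic numbers.

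\begin{proof}
Choose $n_0\ge0$ and $p\ge1$ with $A_{n_0+p}=A_{n_0}$, and keep only the levels $n_0,n_0+p,n_0+2p,\dots$. This gives a presentation of $\pi$ with alphabet $A_{n_0}$, rule $\sigma^p$ and factors $b^p,r^p$, in which every letter occurs at every level. We use it from now on, with the old notation. The conclusion of Lemma~\ref{l:uniform} remains true for it.

\emph{Reduction to finite dimension.} The increments of an effective perturbation form vectors $v_n\in\R^A$ such that $v_n=Mv_{n+1}$ and $r^nv_n$ is bounded. Decompose them along the generalized eigenspaces of $M$. For an eigenvalue $|\theta|<r$ the component vanishes, as one sees by letting $j\to\infty$ in $v_n=M^jv_{n+j}$. For $|\theta|=r$, boundedness forces the component to lie in the eigenspace.

Let $V$ be the space of real vectors in the sum of the generalized eigenspaces with $|\theta|>r$ and the eigenspaces with $|\theta|=r$. Let $N$ be the inverse of $M$ on~$V$. We have shown that $v_n=N^nv$ for some $v\in V$. Conversely, for every $v\in V$ the sequence $r^nN^nv$ is bounded, and Lemma~\ref{l:interp} gives an $\alpha$-H\"older function $\Phi_v$ with increments $N^nv$. By Proposition~\ref{p:eff}, the effective perturbations are exactly the functions $\Phi_v$ with
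\begin{equation}\label{e:cond}
\Phi_v(1)=\Phi_v(f)=0,\qquad \Delta\Phi_v=0\ \text{ on }E(\pi).
\end{equation}
The functions $x$ and $F$ are of the form $\Phi_v$. So the first two equations are independent by \eqref{e:span}, which gives the bound on the dimension.

\emph{Reduction to finitely many equations.} Start at a square of level $0$ with corner $(x_0,y_0)$, and follow an infinite walk $e_1e_2\dots$ in $\Gamma$ to a point $(x,y)\in E(\pi)$. By the definition of $\ell_e$ and by continuity,
\begin{equation}\label{e:series}
\Delta\Phi_v(x,y)=\Delta\Phi_v(x_0,y_0)+\sum_{n\ge1}\ell_{e_n}(N^nv).
\end{equation}
For each state $\zeta$ of $\Gamma$, fix an eventually periodic walk $e^\zeta_1e^\zeta_2\dots$ from $\zeta$, and put
\[
\tau_\zeta(v)=\sum_{n\ge1}\ell_{e^\zeta_n}(N^nv).
\]
The spectral radius of $N$ is less than $1$, so this linear form is computed by summing a geometric series of matrices. Let $\Gamma_n$ be the set of states of $\Gamma$ reached at level~$n$. We claim that $\Delta\Phi_v$ vanishes on $E(\pi)$ if and only if
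\begin{equation}\label{e:start}
\Delta\Phi_v(x_0,y_0)+\tau_\zeta(v)=0
\end{equation}
for every square of level $0$ in $[0,1]^2$ with corner $(x_0,y_0)$ and state $\zeta$ in $\Gamma$, and
\begin{equation}\label{e:edge}
\tau_\zeta(N^nv)=\ell_e(N^{n+1}v)+\tau_{\zeta'}(N^{n+1}v)
\end{equation}
for every $n\ge0$, every $\zeta\in\Gamma_n$ and every edge $e\colon\zeta\to\zeta'$ of $\Gamma$.

Equation \eqref{e:start} is necessary by \eqref{e:series}. For \eqref{e:edge}, take a walk of length $n$ from level $0$ to $\zeta$. Continue it once by the fixed walk from $\zeta$, and once by $e$ and the fixed walk from $\zeta'$. Then subtract the two instances of \eqref{e:series}. Conversely, suppose that \eqref{e:start} and \eqref{e:edge} hold. Along any walk with states $\zeta_0,\zeta_1,\dots$, induction gives
\[
\Delta\Phi_v(x_0,y_0)+\sum_{j=1}^n\ell_{e_j}(N^jv)+\tau_{\zeta_n}(N^nv)=0 .
\]
The last term tends to $0$, and the claim follows.

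Since $\Gamma_n$ determines $\Gamma_{n+1}$, we can find $n_1$ and $p_1\ge1$ with $\Gamma_{n+p_1}=\Gamma_n$ for all $n\ge n_1$. For a fixed edge, \eqref{e:edge} says that a fixed linear form vanishes at $N^nv$. By the Cayley--Hamilton theorem for $N^{p_1}$, the equations with $n<n_1+p_1\dim V$ imply all others. So \eqref{e:cond} is a finite linear system on $V$. The space $V$ and all coefficients can be computed exactly over the real algebraic numbers.
\end{proof}

\begin{remark}
The hypothesis $\rho<r$ was used only through Lemma~\ref{l:uniform}. The same system computes the effective perturbations whenever the conclusion of that lemma is known for another reason. For instance, a piecewise linear function with three or more slopes, presented as in Example~\ref{x:cantor}, has $\rho=r$. If all its intervals are covered in the sense of \cite{BHK}, the conclusion holds once each cell of level $0$ is given its own letter.
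\end{remark}

\section{A 1-slope theorem}\label{s:one}

A continuous piecewise linear minimal function with two slopes is extreme \cite{GJ}. For 1-slope functions some further hypothesis is needed, since the average of two of them is again affine with a single slope on an open set of full measure. Recall that a nonnegative matrix is \emph{primitive} if one of its powers is positive.

\begin{theorem}\label{t:one}
Let $\pi$ be a minimal function given by a presentation with $h\ge0$ and $r<b$. If the submatrix $M_+$ of $M$ on the letters of positive height is primitive, then $\pi$ is extreme.
\end{theorem}

\begin{proof}
A cell of height $0$ has only subcells of height $0$. At all large levels such cells occur, and so do all letters of positive height. At these levels the intermediate letters are those whose height is positive but not maximal. The restriction $h_+$ of $h$ is a positive eigenvector of $M_+$ with eigenvalue $r$. By the Perron--Frobenius theorem, a proper principal submatrix of $M_+$ has spectral radius less than $r$. Hence $\rho<r$, and Lemma~\ref{l:uniform} applies.

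Let $\bar\pi$ be an effective perturbation and let $n$ be large. By \eqref{e:anchor}, $\bar\pi$ has a common increment $s_n$ on all cells of level $n$ and height $0$, and $s_n=bs_{n+1}$. So for a suitable $c$ the function $\bar\pi(x)-cx$ has increment $0$ on these cells. Its increments on the other letters form vectors $v_n$ such that $r^nv_n$ is bounded and
\[
r^nv_n=(M_+/r)^j\,r^{n+j}v_{n+j}.
\]
By primitivity, $(M_+/r)^j$ converges to a projection onto $\R h_+$. Thus $r^nv_n=c'h_+$, with $c'$ independent of $n$. So $\bar\pi=cx+c'F$, and $\bar\pi=0$ by \eqref{e:span}.
\end{proof}

The 1-slope functions of Example~\ref{x:cantor} satisfy the hypothesis, because every cell of positive height contains a smaller copy of the whole staircase. More generally, one can enumerate primitive rules and apply Theorem~\ref{t:min}; every function that passes is extreme.

\section{A nowhere differentiable extreme ``0-slope function''}\label{s:zero}

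The functions of \cite{BCCZ} and \cite[section~5]{KZ} are differentiable almost everywhere, since their constructions leave the falling segments untouched. We now subdivide all segments. Let $m\ge2$ be an integer, $b=2m+1$, $w=\lX\lY$, and
\begin{align*}
\sigma(\lX)&=(\lY\lZ)^m\lY, & \sigma(\lY)&=(\lX\lY)^m\lX, & \sigma(\lZ)&=(\lY\lX)^m\lY,\\
h(\lX)&=2m^2, & h(\lY)&=-m(m+1), & h(\lZ)&=1+2m-m^2 .
\end{align*}
Then $h(\lX)>h(\lZ)>h(\lY)$ and $Mh=-mh$. Let $F$ have the increments $(-m)^{-n}h$ at level $n$. To obtain a presentation with $r=m$, record the parity of the level in each letter and reverse the sign of the height at odd levels.

\begin{theorem}\label{t:zero}
For every integer $m\ge2$, the function
\[
\pi(x)=\frac{2}{3m^2+m}\bigl(F(x)-(m^2-m)x\bigr)
\]
is continuous, has a finite derivative at no point, and is extreme for $f=\frac12$.
\end{theorem}

\begin{proof}
We have $F(\frac12)=2m^2$ and $F(1)=m^2-m$. So $\pi$ is periodic and $\pi(\frac12)=1$. The words $\sigma^n(\lX)$ and $\sigma^n(\lY)$ are palindromes, so $\pi$ is symmetric. No height is zero, so the increment of $F$ over each cell of level $n$ is at least $m^{-n}$ in absolute value. A finite derivative at $x$ would make the increments over the cells containing $x$ of order $O(b^{-n})$. This is impossible because $m<b$.

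\emph{Subadditivity.} Give the cell $[k\delta_n,(k+1)\delta_n]$ the position $k$. By induction, the letter $\lY$ occupies exactly the odd positions at even levels, and exactly the even positions at odd levels. Let $X_n\colon\Z\to\Z$ count the letters $\lX$ at level $n$: thus $X_n(0)=0$, and $X_n(k+1)-X_n(k)$ is $1$ if position $k$ carries $\lX$ and $0$ otherwise. Define $Z_n$ in the same way. We show that $X_n$ is subadditive for even $n$ and superadditive for odd $n$. This holds for $X_0(k)=\lceil k/2\rceil$.

Assume it for $n$. Interpolate $X_n$ linearly, and put $\xi(t)=mX_n(t/m)$ for $t\in\Z$. Interpolation preserves sub- and superadditivity, because the function $\Delta X_n$ is then affine on triangles with integer vertices. The difference $\xi(t+1)-\xi(t)$ is $1$ if position $\lfloor t/m\rfloor$ of level $n$ carries $\lX$, and $0$ otherwise. For $s=bk+j$ with $0\le j<b$, the rule gives
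\[
Z_{n+1}(s)=\xi(\lambda(s)),\qquad\text{where }\lambda(s)=mk+\lfloor j/2\rfloor .
\]
Let also $s'=bk'+j'$. Then
\[
e:=\lambda(s+s')-\lambda(s)-\lambda(s')=
\begin{cases}
1&\text{if $j,j'$ are odd and $j+j'<b$,}\\
-1&\text{if $j,j'$ are even and $j+j'\ge b$,}\\
0&\text{otherwise.}
\end{cases}
\]
Put $\chi=1$ if $s$ and $s'$ are both odd, and $\chi=0$ otherwise.

Let $n$ be even. We claim that $Z_{n+1}(s+s')\le Z_{n+1}(s)+Z_{n+1}(s')+\chi$. For $e\le0$ this holds because $\xi$ is nondecreasing and subadditive. For $e=1$ we use
\[
Z_{n+1}(s+s')\le\xi(\lambda(s)+1)+\xi(\lambda(s')),\qquad \lfloor\lambda(s)/m\rfloor=k .
\]
If $k$ is odd, then $\xi(\lambda(s)+1)=\xi(\lambda(s))$ and the claim follows. The case of odd $k'$ is symmetric. If $k$ and $k'$ are even, then $\chi=1$, which suffices. Consequently $X_{n+1}(s)=\lfloor s/2\rfloor-Z_{n+1}(s)$ is superadditive.

Let $n$ be odd. We claim that $Z_{n+1}(s+s')\ge Z_{n+1}(s)+Z_{n+1}(s')-\chi$. For $e\ge0$ this holds because $\xi$ is nondecreasing and superadditive. For $e=-1$ we have $j,j'\ge2$ and
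\[
Z_{n+1}(s+s')\ge\xi(\lambda(s)-1)+\xi(\lambda(s')),\qquad \lfloor(\lambda(s)-1)/m\rfloor=k .
\]
If $k$ is even, then $\xi(\lambda(s)-1)=\xi(\lambda(s))$. The case of even $k'$ is symmetric, and if both are odd, then $\chi=1$. Consequently $X_{n+1}(s)=\lceil s/2\rceil-Z_{n+1}(s)$ is subadditive. The induction is complete.

For even $n$,
\[
m^nF(k\delta_n)=h(\lY)\,k+\bigl(h(\lZ)-h(\lY)\bigr)\lceil k/2\rceil+\bigl(h(\lX)-h(\lZ)\bigr)X_n(k)
\]
is therefore subadditive in $k$. By continuity, $\pi$ is subadditive, hence minimal.

\emph{Extremality.} The only intermediate letter is $\lZ$, and it does not occur in $\sigma(\lZ)$. So $\rho=0$. By Lemma~\ref{l:uniform}, the increments of an effective perturbation at the levels $n\ge1$ form vectors $v_n\in\R^3$ with $v_n=Mv_{n+1}$ and $v_n\to0$. The matrix $M$ has trace $m$, so its eigenvalues are $b$, $-m$ and $-1$. The component of $v_n$ for the eigenvalue $-1$ has constant norm and must vanish. The other two components give the functions $x$ and $F$. Now apply \eqref{e:span}.
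\end{proof}

\begin{remark}
The condition $\rho<r$ does not itself imply extremality. The minimal functions $\pi(x)$ and $\pi(-x)$ differ, because $h(\lX)\ne-h(\lY)$. Their average has a presentation by pairs of letters. Its intermediate pairs are $(\lZ,\lY)$ and $(\lY,\lZ)$, and they have no intermediate subcells. So this average has $\rho=0$ and is not extreme.
\end{remark}

\section{Undecidability at the threshold}\label{s:undec}

Every 1-slope presentation has $\rho\le r$, since intermediate cells have positive height. So does every presentation with $b=r$. We show that the strict inequality in Theorem~\ref{t:test} cannot be relaxed in either class.

\begin{theorem}\label{t:undec}
No algorithm decides extremality for all minimal functions given by presentations with $\rho=r$. This remains true under either of the following restrictions:
\begin{enumerate}[\rm(i)]
\item $b=r=2$, and the derivative of the Lipschitz function $\pi$ takes three values almost everywhere;
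\item $b=3$, $r=2$ and $h\ge0$, so that $\pi$ is a 1-slope function.
\end{enumerate}
\end{theorem}

Given a Turing machine, we construct a function of each kind that is extreme if and only if the machine does not halt on the blank tape. Configurations of the machine will correspond to intervals on which the first function is constant. Additivity relations will carry a perturbation from each such interval to the next.

\subsection*{Encoding the machine}
We use the standard fact that the steps of a Turing machine can be recognized by a finite automaton (see \cite{BlGr}).

\begin{lemma}\label{l:machine}
From a Turing machine one can compute an alphabet $\Sigma$ and a length-preserving partial map $T$ on $\Sigma^*$ such that $T$ has a periodic point if and only if the machine halts. The graph of $T$ is given by a finite automaton that reads pairs of letters.
\end{lemma}

\begin{proof}
A word of length $n$ holds, on two tracks, a configuration with $n$ tape cells and an $n$-bit counter. If the configuration is not halting, $T$ performs one step and increases the counter. If it is halting, $T$ restores the initial configuration and sets the counter to $0$. We leave $T$ undefined on malformed words, and when the head would leave the $n$ cells or the counter would overflow. A finite automaton checks all of this. Every cycle of $T$ contains a reset, and hence a run from the initial configuration to a halting one. Conversely, such a run gives a cycle for large $n$.
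\end{proof}

Call a word \emph{terminal} if $T$ is undefined on it. Let $R$ consist of all pairs $(u,u)$ and $(u,T(u))$. Add two symbols $\#$ and $\ast$ to $\Sigma$, and identify all symbols with distinct numbers in $\{0,\dots,m-1\}$, where $m$ is a power of $2$. In base $B=4m^2$ define the digits
\[
d_1(a)=4a,\qquad d_2(a,a')=4ma'+4(m-1-a),\qquad d_3(a')=4ma'+4(m-1).
\]
Then $d_1(a)+d_2(a,a')=d_3(a')$, and this addition has no carries in binary. We apply these maps to words letter by letter, and read infinite digit words as numbers in $[0,1]$. For a finite digit word $d$ and $S\subseteq[0,1]$, write $d\cdot S=0.d+B^{-|d|}S$.

Let $K$ be the set of numbers in $[0,1]$ with an expansion whose digits are all less than $2m$. Let $K'$ be the set of those with an expansion whose digits are all multiples of $2m$. Both are null sets. Every number in $[0,1]$ is the sum of an element of $K$ and an element of $K'$, again without binary carries. Define
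\begin{align*}
C_1&=d_1(\Sigma^\omega)\cup\bigcup_{u\in\Sigma^*}d_1(u\#)\cdot[0,1]\ \cup\bigcup_{u\in\Sigma^*}d_1(u\ast)\cdot K,\\
C_2&=d_2\bigl((\Sigma\times\Sigma)^\omega\bigr)\cup\bigcup_{(u,v)\in R}d_2(u\#,v\#)\cdot\{0\}\ \cup\bigcup_{u\text{ terminal}}d_2(u\ast,u\#)\cdot K',\\
C_3&=d_3(\Sigma^\omega)\cup\bigcup_{v\in\Sigma^*}d_3(v\#)\cdot[0,1].
\end{align*}
Each $C_i$ is closed. It is the set of values of the infinite walks from a given vertex in a computable finite graph labeled by digits. As $B$ is a power of $2$, we may take these digits to be binary.

\begin{lemma}\label{l:sums}
Let $s_i\in C_i$ and $s_1+s_2=s_3$. Then one of the following holds.
\begin{enumerate}[\rm(a)]
\item $s_1\in d_1(\Sigma^\omega)$ and $s_3\in d_3(\Sigma^\omega)$.
\item $s_1=d_1(u\#)\cdot s$ and $s_3=d_3(v\#)\cdot s$ for some $(u,v)\in R$ and $s\in[0,1]$.
\item $s_1\in d_1(u\ast)\cdot K$ and $s_3\in d_3(u\#)\cdot[0,1]$ for some terminal $u$.
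\end{enumerate}
\end{lemma}

\begin{proof}
Let the leading digits be $d_1(a'')$, $d_2(a,a')$, $d_3(a''')$, and let $s_i'\in[0,1]$ be the remaining tails. Then
\[
4(a''-a)+4m(a'-a''')=s_3'-s_1'-s_2'\in[-2,1].
\]
So both sides vanish. Since $|a''-a|<m$, we get $a''=a$, $a'''=a'$ and $s_1'+s_2'=s_3'$. Repeat this as long as the symbols lie in $\Sigma$. If that goes on forever, we have (a). Otherwise we reach $(a,a')=(\#,\#)$ or $(\ast,\#)$, which gives (b) or (c).
\end{proof}

\subsection*{A Lipschitz function}
It is convenient to use the period $260$. Put
\[
Z=\{20\}\cup(50+C_1)\cup(70+C_2)\cup(80-C_3)\cup\{90\},
\]
and let $P$ be the function of period $260$ with
\[
P(x)=\begin{cases}
|x|&\text{if }-30\le x\le20,\\
20+\dist(x,Z)&\text{if }20\le x\le100,\\
60-P(200-x)&\text{if }100\le x\le230.
\end{cases}
\]
It is $1$-Lipschitz and satisfies $P(x)+P(200-x)=60$. Since $P<40$ on $[-30,100]$, we have $P>20$ outside $[-20,20]\cup Z$, modulo $260$. Let
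\[
I_u=50+d_1(u\#)\cdot[0,1],\qquad J_u=120+d_3(u\#)\cdot[0,1].
\]
We call $I_u$, $J_u$, $200-I_u$, $200-J_u$ and their translates by the period the \emph{flats}. They are pairwise disjoint, and $P$ is constant on each. Almost every point outside the flats lies in an open interval on which $P$ has slope $1$ or $-1$.

\begin{lemma}\label{l:P}
The function $P(260x)/60$ is minimal for $f=10/13$. One can compute a presentation of it with $q=260$ and $b=r=\rho=2$. Moreover, let $x+y+z\equiv200\pmod{260}$. Then $(x,y)\in E(P)$ if and only if, after permuting $x,y,z$ and reducing modulo $260$, one of the following holds:
\begin{enumerate}[\rm(I)]
\item $|x|\le20$ and $P(x+y)-P(y)=|x|$;
\item $(x,y,z)=(50+s_1,70+s_2,80-s_3)$ with $s_i\in C_i$ and $s_1+s_2=s_3$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the folklore observation that a symmetric function cannot violate subadditivity among values of at least one third of its maximum. We have $\Delta P(x,y)=P(x)+P(y)+P(z)-60$. If $|x|\le20$, this equals $|x|+P(y)-P(x+y)\ge0$, with equality in case (I). If none of the three points lies in $[-20,20]$ modulo $260$, all three values are at least $20$. Equality then means that the points lie in $Z\setminus\{20\}$. Their sum is between $150$ and $270$, so it is $200$. Each point is within $1$ of $50$, $70$, $80$ or $90$, and $50+70+80$ is the only sum of three of these numbers within $3$ of $200$. This is case (II).

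For the presentation, take a dyadic interval of length at most $1$ in $[20,100]$ and magnify it to $[0,1]$, magnifying values by the same factor. Up to an additive constant, $P$ becomes the distance to a set $S\cup\{-\lambda,1+\lambda'\}$. Here $S$ is the possibly empty set of values of the walks that continue the binary address of the interval. The numbers $\lambda,\lambda'\in[0,\infty]$ account for the points of $Z$ on the two sides.

There are finitely many sets $S$. Their minima and maxima have eventually periodic expansions, so they have a computable common denominator $D$. Hence $\lambda,\lambda'\in\frac1D\Z\cup\{\infty\}$. If $S$ is empty, subtract $\min\{\lambda,\lambda'\}$ from both numbers; this only changes the additive constant. Then, in all cases, truncate both numbers at $1$; this does not change the function on $[0,1]$. Only finitely many triples $(S,\lambda,\lambda')$ result, and each determines triples for the two halves of the interval. Take them as letters, with the increment over $[0,1]$ as height. Add two letters for the slopes $\pm1$ and a mirror image of each letter. This presents $P$, with heights in $[-1,1]$. All subcells of a flat are intermediate, so $\rho=2$.
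\end{proof}

\begin{lemma}\label{l:halts}
If $T$ has a periodic point, there is a nonzero $1$-Lipschitz function $g$, vanishing outside the flats, such that $g(260x)$ is an effective perturbation of $P(260x)/60$.
\end{lemma}

\begin{proof}
Let $U$ be the set of words, of the same length as the periodic point, on which all iterates of $T$ are defined. It is finite and nonempty, and it contains no terminal word. For $(u,v)\in R$ we have $u\in U$ if and only if $v\in U$. On $I_u$ and $J_u$ with $u\in U$, let $g$ be the distance to the nearer endpoint. Extend it by $g(200-x)=-g(x)$ and periodically, and by $0$ elsewhere.

Then $\Delta g(x,y)=g(x)+g(y)+g(z)$. In case (I) of Lemma~\ref{l:P}, either $x=0$, or the interval between $y$ and $x+y$ avoids the interiors of all flats. Either way $\Delta g(x,y)=0$. In case (II) we need $g(50+s_1)=g(120+s_3)$. Both sides vanish in cases (a) and (c) of Lemma~\ref{l:sums}, and they agree in case (b). Proposition~\ref{p:eff} completes the proof.
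\end{proof}

For the converse we use only additions without carries. This is what will allow us to pass to 1-slope functions.

\begin{lemma}\label{l:rigid}
Suppose that $T$ has no periodic point. Let $\Phi$ be Lipschitz with $\Phi(0)=0$, and assume:
\begin{enumerate}[\rm(1)]
\item $\Phi$ has a common slope $c_+$ on all intervals where $P$ has slope $1$, and a common slope $c_-$ on all intervals where $P$ has slope $-1$;
\item $\Phi(x)+\Phi(200-x)$ and $\Phi(x+260)-\Phi(x)$ are constant;
\item $\Phi(50+s_1)+\Phi(70+s_2)=\Phi(120+s_1+s_2)$ whenever $s_1\in C_1$, $s_2\in C_2$, $s_1+s_2\in C_3$, and $s_1,s_2$ have binary expansions that add without carries.
\end{enumerate}
Then $\Phi$ is a linear combination of $x$ and $P$.
\end{lemma}

\begin{proof}
Both $x$ and $P$ satisfy the assumptions, so we may suppose $c_+=c_-=0$. Then $\Phi'=0$ almost everywhere outside the flats. In particular, $\Phi$ is constant on $[70,71]$ and on each interval $50+d_1(u\ast)\cdot[0,1]$.

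Let $u$ be terminal. Apply (3) with $s_1\in d_1(u\ast)\cdot K$ and $s_2\in d_2(u\ast,u\#)\cdot K'$. The sums fill $d_3(u\#)\cdot[0,1]$, so $\Phi$ is constant on $J_u$. Next let $(u,v)\in R$, and apply (3) with $s_2=d_2(u\#,v\#)\cdot0$. It shows that $\Phi$ is constant on $I_u$ if and only if it is constant on $J_v$.

There are finitely many words of each length and no cycles. So $T$ leads every word to a terminal one, and $\Phi$ is constant on every $I_u$ and $J_u$. By (2), it is constant on every flat. Thus $\Phi'=0$ almost everywhere, and $\Phi=0$.
\end{proof}

\subsection*{The two reductions}

\begin{proof}[Proof of Theorem~\ref{t:undec}]
For (i) take $P(260x)/60$. If the machine halts, this function is not extreme by Lemma~\ref{l:halts}. Otherwise let $\bar\pi$ be an effective perturbation, and put $\Phi(x)=\bar\pi(x/260)$. By Proposition~\ref{p:eff}, $\Phi$ is Lipschitz and satisfies (2) and (3). By \eqref{e:anchor}, its increment is $\Phi(2^{-n})$ over every dyadic interval of length $2^{-n}$ on which $P$ has slope $1$. Applying this inside $[0,1]$ gives $\Phi(2^{-n})=2^{-n}\Phi(1)$. The slope $-1$ is treated in the same way, so (1) holds. Lemma~\ref{l:rigid} and \eqref{e:span} give $\bar\pi=0$.

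For (ii), let $G$ be Cantor's function on $[0,1]$, extended by $G=1$ on $[1,2]$ and by $G(x+2)=G(x)+1$. Then $G(x)=\frac12(\psi(x/2)+x)$, where $\psi$ is the minimal 1-slope function of \cite[section~5]{KZ} with $f=\frac12$ and ratio $\frac13$. So $G$ is subadditive. It also satisfies $G(x)+G(399-x)=200$.

The function $W(x)=P(x)+x$ is nondecreasing and subadditive. Hence $W\circ G$ is subadditive, and
\[
W(G(x))+W(G(399-x))=260,\qquad W(G(x+520))=W(G(x))+260 .
\]
It follows that
\[
\pi(x)=\tfrac{2}{121}\bigl(W(G(520x))-260x\bigr)
\]
is minimal for $f=399/520$.

To present it, first add $1$ to the heights of $P$; this presents $W$, with heights in $[0,2]$. Introduce a letter $o$ of height $0$ with $\sigma(o)=ooo$. Insert $o$ between the two letters of every other $\sigma(a)$, and after every letter of $w$. Up to scaling, this is a presentation of $\pi$ with $b=3$, $r=2$ and $h\ge0$. The letters that come from subcells of flats have height $1$ and two subcells of the same kind, so $\rho=2$.

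Suppose that the machine halts, and take $g$ from Lemma~\ref{l:halts}. For small $\epsilon$ the functions $W\pm\epsilon g$ are subadditive. They are also nondecreasing, since $W$ has slope $1$ on the flats. Using them in place of $W$ gives two different minimal functions with average $\pi$.

Suppose that the machine does not halt. Let $\bar\pi$ be an effective perturbation of $\pi$, and put $\Psi(x)=\bar\pi(x/520)$. Cells of height $0$ have the smallest slope, and $[-1,0]$ carries the letter $o$. So by \eqref{e:anchor} there is a constant $c$ such that $\Psi(x)-cx$ is constant on every cell of height $0$. This includes every maximal interval on which $G$ is constant. Thus
\[
\Psi(x)-cx=\Phi(G(x))
\]
for a continuous function $\Phi$ with $\Phi(0)=0$. Every dyadic interval of length $2^{-n}$ is the image under $G$ of a cell of level $n$. The increment of $\Phi$ over it is $O(2^{-n})$ by Proposition~\ref{p:eff}, so $\Phi$ is Lipschitz.

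We check the assumptions of Lemma~\ref{l:rigid}. Dyadic intervals on which $P$ has slope $-1$ come from cells of height $0$. Those on which it has slope $1$ come from cells of the largest height $2$. As in part (i), this gives (1), now with $c_-=0$. Condition (2) follows from $\Psi(x)+\Psi(399-x)=0$ and periodicity. For (3), associate with a binary expansion $s=\sum_i\beta_i2^{-i}$ the point $\hat s=\sum_i2\beta_i3^{-i}$, so that $G(\hat s)=s$. If $s_1$ and $s_2$ add without carries, then $G(\hat s_1+\hat s_2)=s_1+s_2$. Therefore, for $s_1,s_2$ as in (3), the pair $(100+\hat s_1,140+\hat s_2)$ lies in $E(W\circ G)$. It then lies in $E(\Psi)$, which is (3).

So $\Phi$ is a combination of $x$ and $P$, and $c_-=0$ forces $\Phi=c'W$. Hence $\Psi=cx+c'\,W\circ G$, and $\bar\pi=0$ by \eqref{e:span}.
\end{proof}

The functions in (i) are locally affine almost everywhere, and their minimality can be checked by Theorem~\ref{t:min}. They differ from the functions handled in \cite{BHK} in having countably many pieces, arranged by a finite rule. The presentations in both (i) and (ii) are far from primitive, which leaves the following question.

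\begin{openquestion}
Is extremality decidable for all minimal functions given by a presentation whose whole matrix $M$ is primitive, without the assumption $\rho<r$?
\end{openquestion}

\end{document}
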